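# The Limits of Linear Deep-Net-Operators: Rigidity and the Logarithmic Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Lin proposed a linear operator, with values in a class of deep sigmoid nets, for approximating radial $\alpha$-Lipschitz functions at the rate $n^{-\alpha}$. They call it almost optimal because the known lower bound for trained nets is $(n\log n)^{-\alpha}$. We study how far each side of this gap can be moved. First, every convex set of sigmoid nets of a given architecture is obtained by freezing all hidden layers. Hence no linear operator, at any depth and with any weights, has error below $\frac12n^{-\alpha}$, where $n$ is the last hidden width. Second, when the other widths are fixed and the weights are bounded by $B$, we raise the lower bound for trained nets to $(n\log\log(nB))^{-\alpha}$. Third, we construct an architecture with $(9+o(1))n$ parameters in which trained nets attain $(n\log n)^{-\alpha}$. There no linear operator is optimal, and the exponent $\alpha$ of almost optimality cannot be lowered.

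## 1. Introduction

A deep net can be fitted to a function by training all of its weights, or it can be written down by a formula that is linear in the function. The second route needs no optimization. It also admits inverse theorems, which recover features of the target from the approximation rate. It is therefore natural to ask how much accuracy linearity costs.

Cao and Lin [1] formalized this question through optimal and essential deep-net-operators (DNOs). For radial $\alpha$-Lipschitz functions on the unit ball of $\mathbb R^d$, they proposed a DNO with hidden widths $3d$ and $O(n)$ and error $O(n^{-\alpha})$. They compared it with the lower bound $(n\log n)^{-\alpha}$, which Chui, Lin and Zhou [2] proved for polynomially bounded weights. This leaves open whether a better operator exists, whether the lower bound is loose, and whether training really gains a logarithm.

We address these questions through three observations.

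1. Distinct sigmoid neurons are linearly independent, so a linear operator cannot move any hidden neuron. This determines the best error of a DNO within a factor of two, and exactly for $\alpha=1$.
2. If only the last hidden layer is wide, then on a typical short interval almost all neurons merge into one polynomial of polylogarithmic degree. Counting sign patterns on that interval turns $\log n$ into $\log\log n$.
3. If an earlier layer also grows, one neuron of the last layer can produce jumps at many distant radii. A combinatorial construction of Pach and Tardos [8] organizes these jumps and yields the full factor $\log n$.

Section 2 fixes the definitions and reviews earlier bounds. Section 3 states the lower bounds for linear operators and trained nets. Section 4 gives the architecture without an optimal DNO. Section 5 develops the tools, and Section 6 contains the proofs of the main results.

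## 2. Deep Nets: Linear Operators and Optimality

Let $\sigma(t)=1/(1+e^{-t})$, and let $\mathbb B^d$ be the Euclidean unit ball, $d\ge1$. Denote by $\mathcal H_{d_1,\dots,d_L}$ the set of functions
$$
x\mapsto a\cdot\sigma\circ\mathcal J_L\circ\cdots\circ\sigma\circ\mathcal J_1(x),\qquad x\in\mathbb B^d,
$$
where $a\in\mathbb R^{d_L}$, the maps $\mathcal J_\ell:\mathbb R^{d_{\ell-1}}\to\mathbb R^{d_\ell}$ are affine, and $d_0=d$. The number of parameters is $\tilde n=d_L+\sum_\ell(d_{\ell-1}+1)d_\ell$. A superscript $B\ge1$ means that all parameters lie in $[-B,B]$. Fixing $\mathcal J_1,\dots,\mathcal J_L$ and varying $a$ gives a linear space of dimension at most $d_L$, which we call an *output space*.

For $0<\alpha\le1$, let $U^\alpha$ consist of the functions $f(x)=g(\|x\|)$ with
$$
|g|\le1,\qquad |g(r)-g(r')|\le|r-r'|^\alpha\quad(r,r'\in[0,1]).
$$
This is the smooth and radial class of [1], normalized and with both tolerances equal to zero. Put
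$$
\operatorname{dist}(U,V,L^p)=\sup_{f\in U}\inf_{F\in V}\|f-F\|_{L^p(\mathbb B^d)},
$$
with normalized Lebesgue measure. We omit $L^p$ when $p=\infty$.

**Definition 2.1** (after [1]). A DNO is a linear map $G:C(\mathbb B^d)\to\mathcal H_{d_1,\dots,d_L}$. Let $\mathcal H$ be $\mathcal H_{d_1,\dots,d_L}$ or $\mathcal H^B_{d_1,\dots,d_L}$. Along a sequence of architectures, $G$ is *$v$-almost optimal* in $\mathcal H$ if $G(U^\alpha)\subset\mathcal H$ and
$$
\operatorname{dist}(U^\alpha,G(U^\alpha))\le C\,(\log\tilde n)^v\operatorname{dist}(U^\alpha,\mathcal H).
$$
It is *optimal* if this holds with $v=0$.

An essential DNO in [1] is an optimal DNO that also satisfies two inverse theorems, and similarly with "$v$-almost". Any obstruction to optimality is thus an obstruction to essential feature qualification.

Table 1 compares earlier bounds with ours. The logarithm already appears for shallow logistic nets of one variable [3]; see also [4].

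**Table 1.** Bounds for $\alpha$-Lipschitz targets and sigmoid nets with last hidden width of order $n$.

| Ref. | Approximants | Weights | Bound |
|---|---|---|---|
| [3] | shallow nets, $d=1$ | arbitrary | $\gtrsim(n\log n)^{-\alpha}$ |
| [2] | tree nets with $O(n)$ parameters | polynomial | $\gtrsim(n\log n)^{-\alpha}$ |
| Theorem 3.2 | best DNO, $L\ge2$, $d_1\ge2d$ | arbitrary | $\asymp n^{-\alpha}$ |
| Theorem 3.3 | nets with the other widths fixed | at most $B$ | $\gtrsim(n\log\log(nB))^{-\alpha}$ |
| Corollary 4.1 | nets of widths $2d,\lceil n^\rho\rceil,7,n$ | quasi-polynomial | $\asymp(n\log n)^{-\alpha}$ |

## 3. Rigidity of Deep-Net-Operators and Approximation Error Analysis

Petersen, Raslan and Voigtlaender [7] showed that sets of nets of fixed size are not convex. Our first theorem describes their convex subsets.

**Theorem 3.1.** *Every convex subset of $\mathcal H_{d_1,\dots,d_L}$ is contained in one output space. In particular, every DNO has rank at most $d_L$ and can be realized with hidden layers that do not depend on the target.*

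This fails for ReLU nets, which contain spline spaces of dimension proportional to the number of parameters [11]. For sigmoid nets it determines the performance of the best DNO.

**Theorem 3.2.** *Let $n=d_L$. Every DNO satisfies*
$$
\operatorname{dist}(U^\alpha,G(U^\alpha))\ge\tfrac12n^{-\alpha}.
$$
*If $L\ge2$, $d_1\ge2d$ and $0<\eta\le1$, there is a DNO with*
$$
\sup_{f\in U^\alpha}\|f-Gf\|_\infty\le\Big(\frac1{2n}+\eta\Big)^\alpha+2\eta,
$$
*whose parameters on $U^\alpha$ are bounded by $C(d,L)\eta^{-5}$.*

For these architectures and $\alpha=1$, the infimum over all DNOs is therefore exactly $1/(2n)$. Neither further depth nor wider inner layers reduce it. The upper bound uses a variant of the operator of [1]. We verify it directly, because the formula printed there samples $f$ at radius $t$ where radius $\sqrt t$ is needed.

We turn to trained nets. Let $\Sigma^B_n$ be the set of sums of $n$ members of $\mathcal H^B_{d_1,\dots,d_{L-1},1}$. The summands need not share inner layers, so $\mathcal H^B_{d_1,\dots,d_{L-1},n}\subset\Sigma_n^B$. The logistic tree nets of [2, Theorem 2] also belong to classes of this form.

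**Theorem 3.3.** *(i) Fix $d$, $L\ge1$ and $d_1,\dots,d_{L-1}$. There is $c>0$ such that, for all $n\ge16$ and $B\ge1$,*
$$
\operatorname{dist}(U^\alpha,\Sigma_n^B,L^1)\ge c\,\big(n\log\log(nB)\big)^{-\alpha}.
$$
*(ii) For arbitrary widths, with $c=c(d,L)>0$,*
$$
\operatorname{dist}(U^\alpha,\mathcal H^B_{d_1,\dots,d_L},L^1)\ge c\,\big(\tilde n\log(\tilde n+\log B)\big)^{-\alpha}.
$$

Part (i) is the main point. Part (ii) is the usual global count, recorded for use in Section 4. Theorem 3.2 with $\eta=1/n$ and part (i) give the following improvement of the exponent $v=\alpha$ in [1].

**Corollary 3.1.** *Fix $L\ge2$, $d_1\ge2d$, $d_2,\dots,d_{L-1}$ and $\kappa>1$. Let $C(d,L)n^5\le B\le\exp(\log^\kappa n)$. Then some DNO is within a factor $O((\log\log n)^\alpha)$ of optimal in $\mathcal H^B_{d_1,\dots,d_{L-1},n}$. In particular, it is $v$-almost optimal for every $v>0$.*

## 4. An Architecture without Optimal or Essential Deep-Net-Operators

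Corollary 3.1 might suggest that $\log n$ is always an artifact when the last hidden layer carries almost all parameters. The next theorem shows that it is not.

**Theorem 4.1.** *There is $C_0=C_0(d)$ such that, for $600\le w\le n$ and $B\ge\exp(C_0\log^2n)$,*
$$
\operatorname{dist}(U^\alpha,\mathcal H^B_{2d,w,7,n})\le C_0\,(n\log w)^{-\alpha}.
$$
*The first three hidden layers can be chosen independently of the target.*

Logarithmic gains are known for ReLU nets [10, 11, 12]. Those constructions store the target in one part of the net and decode it in later layers. Here nothing follows the target-dependent layer: the gain is achieved by a shallow net on seven fixed features.

Theorems 3.2, 3.3(ii) and 4.1 combine as follows.

**Corollary 4.1.** *(i) If $w\le n$ and $w\to\infty$, there is no optimal DNO for $U^\alpha$ in $\mathcal H_{2d,w,7,n}$, and hence no essential DNO.*

*(ii) Fix $0<\rho<1$ and $\kappa>0$. Let $w=\lceil n^\rho\rceil$ and $\exp(C_0\log^2n)\le B\le\exp(n^\kappa)$. Then $\tilde n=(9+o(1))n$ and*
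$$
\operatorname{dist}(U^\alpha,\mathcal H^B_{2d,w,7,n},L^p)\asymp(n\log n)^{-\alpha},\qquad1\le p\le\infty.
$$
*A $v$-almost optimal DNO exists in this class if and only if $v\ge\alpha$.*

**Remark 4.1.** Take $B=\exp(C_0\log^2n)$ and widen the second layer from a constant to $\lceil n^\rho\rceil$. The number of parameters changes by a factor $1+o(1)$, and the best DNO keeps the order $n^{-\alpha}$. The error of trained nets, however, falls by a factor of order at least $(\log n/\log\log n)^\alpha$.

**Remark 4.2.** Two questions remain open. We do not know whether the double logarithm in Theorem 3.3(i) can be removed. We also prove no lower bound for trained nets with unrestricted weights. Such a bound is displayed in [1], but the theorem of [2] cited for it assumes polynomially bounded parameters. Theorems 3.1 and 3.2 and Corollary 4.1(i) need no weight restriction.

## 5. Stepping Stones: Independence, Sign Counting and Switching

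### 5.1. Independence of deep neurons

Let $\mathcal P_1$ be the space of affine functions on $\mathbb R^d$. Let $\mathcal P_{\ell+1}$ be the real span of $1$ and all $\sigma(u)$ with $u\in\mathcal P_\ell$.

The next lemma is a form of the identifiability theorem of Vlačić and Bölcskei [6], which extends work of Fefferman [5]. We include a short proof based on the classical pole-order argument of differential algebra [16].

**Lemma 5.1.** *Let $u_1,\dots,u_k\in\mathcal P_\ell$ be nonconstant, with $u_i\ne\pm u_j$ for $i\ne j$. Then $1,\sigma(u_1),\dots,\sigma(u_k)$ are linearly independent on $\mathbb B^d$.*

*Proof.* By analyticity, a relation on the ball holds on $\mathbb R^d$, and the hypotheses persist on a generic line. So assume $d=1$. We work in the field of quotients of complex-valued analytic functions of $t\in\mathbb R$.

Choose finite sets $S_j\subset\mathcal P_j$ with $S_\ell=\{u_1,\dots,u_k\}$ and
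$$
S_{j+1}\subset V_{j+1}:=\operatorname{span}_{\mathbb R}\{1,\sigma(u):u\in S_j\}.
$$
Put $V_1=\mathcal P_1$, $\mathbb K_0=\mathbb C(t)$ and $\mathbb K_j=\mathbb K_{j-1}(e^u:u\in S_j)$. These fields are closed under differentiation, and $V_j\subset\mathbb K_{j-1}$. We prove by induction:

$(*_j)$ If $v\in V_j$ is nonconstant, then $v'\ne a'/a$ for every nonzero $a\in\mathbb K_{j-1}$.

For $j=1$, $v'$ is a nonzero constant, whereas $a'/a$ vanishes at infinity.

Assume $(*_j)$. Modulo constants, $S_j$ generates a free abelian group. Let integer combinations $v_1,\dots,v_r$ of elements of $S_j$ represent a basis, and set $X_i=e^{v_i}$. Then $\mathbb K_j=\mathbb K_{j-1}(X_1,\dots,X_r)$.

The $X_i$ are algebraically independent over $\mathbb K_{j-1}$. Otherwise, take a Laurent relation $\sum a_\nu X^\nu=0$ with the fewest terms, normalized so that $a_0=1$. Its derivative has fewer terms and so is trivial. Hence $a_\nu'/a_\nu=-(\nu\cdot v)'$ for some $\nu\ne0$, contradicting $(*_j)$.

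Now consider $F=c_0+\sum_ic_i\sigma(w_i)$, where the sum is nonempty, its coefficients are nonzero, and the $w_i\in\pm S_j$ are nonconstant and distinct up to sign. Write
$$
w_i=q_i\,\mu_i\cdot v+b_i,
$$
with $q_i$ a positive integer, $\mu_i\in\mathbb Z^r$ primitive and $b_i\in\mathbb R$. Arrange that $q_1$ is maximal. After a change of basis and sign changes, using $\sigma(-w)=1-\sigma(w)$, we may assume that $\mu_1=(1,0,\dots,0)$ and that no $\mu_i$ equals $-\mu_1$.

Regard
$$
\sigma(w_i)=1-\big(1+e^{b_i}X^{q_i\mu_i}\big)^{-1}
$$
as a rational function of $X_1$ over $\mathbb K'=\mathbb K_{j-1}(X_2,\dots,X_r)$. The term $\sigma(w_1)$ has a simple pole at $\zeta=\exp((\pi\sqrt{-1}-b_1)/q_1)$. No other term has a pole there:

- If $\mu_i\ne\mu_1$, the denominator involves another variable and does not vanish at $X_1=\zeta$.
- If $\mu_i=\mu_1$, vanishing forces $q_i/q_1$ to be an odd integer. Then $q_i=q_1$ and $b_i=b_1$, so $i=1$.

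Thus $F$ has a simple pole at $\zeta$. In particular, $F\ne0$.

Differentiation preserves $\mathbb K'[X_1]$, and hence preserves regularity at $\zeta$. If $a=(X_1-\zeta)^ma_*$ with $a_*$ regular and nonzero at $\zeta$, then
$$
\frac{a'}a=\frac{m\,v_1'X_1}{X_1-\zeta}+\frac{a_*'}{a_*}.
$$
So $a'/a$ has at most a simple pole at $\zeta$, and has one when $m\ne0$. Taking $a=F$ shows that $F'$ has a double pole, so $F'$ is not a logarithmic derivative. Every nonconstant element of $V_{j+1}$ is such an $F$, which proves $(*_{j+1})$.

For $j=\ell$, the conclusion $F\ne0$ is the lemma. ∎

### 5.2. A sign pattern that small nets miss

Let $K\ge1$ be an integer. There is a polynomial $P$ of degree at most $8K^2$ with
$$
|\sigma-P|\le e^{-K}\quad\text{on }[-2K,2K].\tag{5.1}
$$
Indeed, $\sigma$ is analytic and bounded by $1$ on $|\operatorname{Im}z|\le\pi/2$. This strip contains the Bernstein ellipse of $[-2K,2K]$ with parameter $\varrho=e^{1/(2K)}$. Bernstein's estimate [17, Theorem 8.2] bounds the error by
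$$
\frac{2\varrho^{-8K^2}}{\varrho-1}\le4Ke^{-4K}\le e^{-K}.
$$

Let $\tilde\sigma$ equal $0$ on $(-\infty,-K]$, $P$ on $(-K,K]$ and $1$ on $(K,\infty)$. Then $|\sigma-\tilde\sigma|\le e^{-K}$ on $\mathbb R$.

**Lemma 5.2.** *Fix an architecture with one input, $L$ hidden layers and activation $\tilde\sigma$, in which some connections may be absent. Let $\mathcal F$ consist of its nets, optionally plus an arbitrary polynomial of prescribed maximal degree. Let $p$ be the total number of free real parameters.*

*Then there are $m\le C_L\,p\log(2pK)$ and $\epsilon\in\{\pm1\}^m$ with the following property. For every $\Psi\in\mathcal F$ and every arithmetic progression $t_1<\dots<t_m$, at least $m/4$ indices satisfy $\epsilon_j\Psi(t_j)\le0$.*

*Proof.* The class $\mathcal F$ is invariant under affine changes of the input, so take $t_j=j$. We follow the layerwise count of [13]. It uses the following bound [14, Theorem 8.3]: $q\ge p$ polynomials of degree at most $\Delta$ in $p$ variables produce at most $2(2eq\Delta/p)^p$ patterns of "positive" and "nonpositive".

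Put $\Delta=(9K^2)^L$. Suppose the piece of $\tilde\sigma$ is fixed at every $t_j$ for every neuron of the earlier layers. Then the inputs $u(t_j)$ of the next layer are polynomials of degree at most $\Delta$ in the parameters. The pieces used in that layer are determined by at most $2mp$ polynomials $u(t_j)\pm K$. After the last layer, the values $\Psi(t_j)$ are also polynomials of degree at most $\Delta$.

Hence $\mathcal F$ produces at most
$$
\big(2(4em\Delta)^p\big)^{L+1}
$$
patterns. For $m=\lceil Cp\log(2pK)\rceil$ with $C=C(L)$ large, this is less than $e^{m/8}$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ vectors. So some $\epsilon$ lies outside all the balls centered at these patterns. ∎

### 5.3. A switching lemma

Fix $k\ge1$. For $1\le j\le k$, $\xi\in\{0,1\}^{k-j}$ and $\xi'\in\{0,1\}^{j-1}$, define the *box*
$$
\{(y,y')\in\{0,1\}^k\times\{0,1\}^k:\ y\text{ begins with }\xi1,\ \ y'\text{ begins with }\xi'1\}.
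$$
There are $W=k2^{k-1}$ boxes, which we list as $Y_1,\dots,Y_W$. Part (i) below is the construction of Pach and Tardos [8], which was applied to VC-dimension in [9].

**Lemma 5.3.** *(i) For every $I\subset\{1,\dots,W\}$ there is a set of $2^k$ points that meets $Y_i$ exactly once if $i\in I$, and not at all otherwise.*

*(ii) Each $Y_i$ contains a point $z_i$ that lies in no other box.*

*Proof.* (i) We give each word $y$ a label $\pi(y)$, one digit at a time. We maintain the following property after step $j$: for each $\xi\in\{0,1\}^{k-j}$, the words beginning with $\xi$ carry each $j$-digit label exactly once. This is trivial for $j=0$.

At step $j$, fix $\xi$ and $\xi'$. Exactly one word beginning with $\xi1$ and one word beginning with $\xi0$ currently have label $\xi'$. Append $1$ to the label of the first if the box $(j,\xi,\xi')$ is selected by $I$, and $0$ otherwise. Append the opposite digit to the label of the second. The property is preserved, and the points $(y,\pi(y))$ have the required incidences.

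(ii) Take $(\xi10\cdots0,\ \xi'10\cdots0)$. If it lies in a box of level $j'$, its first coordinate forces $j'\ge j$ and its second forces $j'\le j$. Boxes of the same level are disjoint. ∎

## 6. Proofs

We use two standard gates. For $0<\varepsilon\le1$, put
$$
Q_\varepsilon(x)=\sum_{l=1}^d\frac{\sigma(1+\varepsilon x_l)+\sigma(1-\varepsilon x_l)-2\sigma(1)}{\varepsilon^2\sigma''(1)},
\qquad
\iota_\varepsilon(t)=\frac{4\sigma(\varepsilon t)-2}{\varepsilon}.
$$
Taylor's formula gives $|Q_\varepsilon(x)-\|x\|^2|\le C\varepsilon^2$ on $\mathbb B^d$ and $|\iota_\varepsilon(t)-t|\le\varepsilon^2|t|^3$. The map $\iota_\varepsilon$ is $1$-Lipschitz.

### Proof of Theorem 3.1

Choose one representative from each pair $\pm u$ of nonconstant elements of $\mathcal P_L$. By Lemma 5.1, every net has a unique expansion $c_0+\sum_uc_u\sigma(u)$ over these representatives. Call $\{u:c_u\ne0\}$ its support. In every realization of the net, each element of the support occurs, up to sign, as the input of a last-layer neuron. So the support has at most $n=d_L$ elements.

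Let $\mathcal C$ be a nonempty convex subset of $\mathcal H_{d_1,\dots,d_L}$. Take $F_0\in\mathcal C$ with a support $\{u_1,\dots,u_k\}$ of maximal size. For $F\in\mathcal C$ and all but finitely many $\lambda\in(0,1)$, the support of $(1-\lambda)F+\lambda F_0$ is the union of the two supports. Therefore
$$
\mathcal C\subset\operatorname{span}\{1,\sigma(u_1),\dots,\sigma(u_k)\},
$$
and the elements with full support are dense in $\mathcal C$.

If $k<n$, take a realization of $F_0$, keep the neurons for $u_1,\dots,u_k$, and make a spare neuron constant. The resulting output space contains $\mathcal C$.

If $k=n$, an element with full support has no spare neuron. It therefore lies in one of the $2^n$ output spaces
$$
\operatorname{span}\{\sigma(\pm u_1),\dots,\sigma(\pm u_n)\}.
$$
Their union is closed, so it contains $\mathcal C$. Since $\mathcal C$ has nonempty interior in its affine hull, one of these spaces contains $\mathcal C$. ∎

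### Proof of Theorem 3.2

Fix a unit vector $\omega$. By Theorem 3.1, the range of $G$ has dimension at most $n$. Hence some functional $F\mapsto\sum_{j=0}^n\lambda_jF(j\omega/n)$ with $\sum|\lambda_j|=1$ annihilates it.

Let $g$ interpolate linearly the values $\frac12n^{-\alpha}\operatorname{sgn}\lambda_j$ at the points $j/n$. Then
$$
|g(r)-g(r')|\le\min\{n^{1-\alpha}|r-r'|,\ n^{-\alpha}\}\le|r-r'|^\alpha.
$$
So $f=g(\|\cdot\|)$ belongs to $U^\alpha$, and the functional takes the value $\frac12n^{-\alpha}$ on $f$. This proves the lower bound.

For the upper bound, let $\chi$ be the $(L-2)$-fold iterate of $\sigma$, so that $\chi'\ge c_L>0$ on $[-1,2]$. Choose $\varepsilon\asymp\eta$ with $|Q_\varepsilon-\|x\|^2|\le\eta^2/2$. Put $\phi_0=1$, $\phi_n=0$ and
$$
\phi_j(x)=\sigma\Big(\frac{2}{c_L\eta^3}\big[\chi(Q_\varepsilon(x))-\chi(j^2/n^2)\big]\Big),\qquad0<j<n.
$$
With $r_j=(2j-1)/(2n)$, define
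$$
Gf=\sum_{j=1}^nf(r_j\omega)(\phi_{j-1}-\phi_j).
$$
This is a net of widths $2d,1,\dots,1,n$ with parameters $O(\eta^{-5})$. Unused neurons of the given architecture receive zero weights.

The coefficients $\phi_{j-1}-\phi_j$ are nonnegative and sum to $1$. If $|\|x\|-j/n|\ge\eta$, then $|\|x\|^2-j^2/n^2|\ge\eta^2$, so $\phi_j(x)$ is within $e^{-1/\eta}\le\eta$ of $\mathbf 1_{\|x\|>j/n}$. Thus the indices with $|r_j-\|x\||>1/(2n)+\eta$ carry total weight at most $2\eta$. Since the oscillation of $f$ is at most $1$, the bound follows. ∎

### Proof of Theorem 3.3

Let $p_0$ be the number of parameters of the class. Thus $p_0\asymp n$ in (i) and $p_0=\tilde n$ in (ii). Put
$$
A=p_0B\ge3,\qquad\delta=LA^Le^{-K},\qquad D=(8K^2)^L.
$$
The integer $K$ is chosen in Step 4 and will satisfy $\delta\le1$. No constant below depends on $K$. Restrict a net to a ray and write $F(r)$ for its value at radius $r\in[1/2,1]$.

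**Step 1: two ways to replace a neuron.** First replace $\sigma$ by $\tilde\sigma$ throughout. The maximal errors $\delta_\ell$ in the outputs of layer $\ell$ satisfy $\delta_0=0$ and
$$
\delta_\ell\le e^{-K}+A\delta_{\ell-1}.\tag{6.1}
$$
So each last-layer neuron changes by at most $\delta/A$.

Next, call a neuron *tame* on an interval if its true input stays within one of the sets $(-\infty,-K]$, $[-K,K]$, $[K,\infty)$ there. In (i), call a summand *regular* on the interval if all its neurons are tame.

In a regular summand, replace each activation by $0$, $P$ or $1$ according to these three cases. Inductively, inputs change by at most $\delta\le1$, so (5.1) applies and (6.1) holds again. The last neuron of a regular summand is therefore within $\delta/A$ of a single polynomial of degree at most $D$ on the whole interval.

**Step 2: windows.** Divide $(1/2,1)$ into $J$ equal open windows. We choose $J$ and a class $\mathcal F$ as in Lemma 5.2, both independent of the net and the ray, so that the following holds:
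$$
\text{on each of at least }J/2\text{ windows, }|F-\Psi|\le\delta\text{ for some }\Psi\in\mathcal F.\tag{6.2}
$$
The function $\Psi$ may depend on the window. Let $m$ and $\epsilon$ be supplied by Lemma 5.2, and put $N=Jm$.

In (ii), and in (i) when $n\le D$, take $J=1$ and let $\mathcal F$ be the whole architecture with activation $\tilde\sigma$. The output weights have absolute sum at most $A$, so Step 1 gives (6.2). Here $N\le Cp_0\log(2p_0K)$. In case (i) with $n\le D$, this is at most $Cn\log(2K)$.

Now consider (i) with $n>D$. The input $u$ of any neuron belongs to a fixed family, definable in the real exponential field, with a fixed number of parameters. This field is o-minimal [15], so the level sets in the family have a uniformly bounded number of components. As $u$ is analytic, it is either constant or takes the values $\pm K$ a bounded number of times.

Consequently, each summand is irregular on at most $Z$ windows, where $Z\ge1$ depends only on $L,d_1,\dots,d_{L-1}$. Take $J=\lceil2Zn/D\rceil$. At least $J/2$ windows then have at most $D$ irregular summands.

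On such a window, use $\tilde\sigma$ in the irregular summands and polynomials for the regular ones. These polynomials add up to one polynomial of degree at most $D$. So (6.2) holds when $\mathcal F$ consists of sums of $D$ summands with activation $\tilde\sigma$ and one polynomial of degree at most $D$. This class has at most $CD$ parameters. Hence $m\le CD\log(2K)$, and again
$$
N\le Cn\log(2K).\tag{6.3}
$$

**Step 3: the target.** Divide every window into $m$ cells of length $1/(2N)$. On the $j$-th cell of each window, set
$$
g(r)=\tfrac12\epsilon_j\operatorname{dist}(r,\text{endpoints of the cell})^\alpha.
$$
Set $g=0$ elsewhere on $[0,1]$. Then $f=g(\|\cdot\|)\in U^\alpha$. On the middle half of each cell we have $|g|\ge2\eta$, where $\eta=\frac14(8N)^{-\alpha}$.

Suppose $\delta\le\eta$. In a window from (6.2), take $m$ points with a common offset in the middle halves of the cells. By Lemma 5.2, $|g-F|\ge\eta$ at no fewer than $m/4$ of them. Integrating over the offset and summing over these windows gives
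$$
\int_{1/2}^1|g-F|\,dr\ge\frac J2\cdot\frac m4\cdot\frac\eta{4N}=\frac\eta{32}.
$$
The same $g$ works on every ray. Polar coordinates therefore give an $L^1$ error of at least $c_dN^{-\alpha}$ for every net of the class.

**Step 4: the choice of $K$.** In all cases $N\le CA^2K$. So $\delta\le\eta$ holds once $e^K\ge CA^{L+2}K$. This is true for $K=\lceil C_1\log A\rceil$ with $C_1$ a large constant. Then (6.3) gives $N\le Cn\log\log(nB)$ in (i). In (ii) we obtain $N\le C\tilde n\log(\tilde n+\log B)$. ∎

### Proof of Theorem 4.1

Let $k$ be maximal with $3W+1\le w$, where $W=k2^{k-1}$. Then $k\ge6$, $k\asymp\log w$ and $2^{k+3}\le n$. Put
$$
M=\lfloor n/2^{k+3}\rfloor,\qquad N=(W+1)M,\qquad h=(2/N)^\alpha,\qquad\gamma=N^{-2}/16.
$$
We have $kn/32\le N\le n^2$, $N\ge193$ and $2^k\le N$. It suffices to approximate each $f=g(\|\cdot\|)\in U^\alpha$ within $6h$.

We work in the variable $s=\|x\|^2$ and write $\theta(t)=\sigma(N^3t)$. For $|t|\ge4\gamma$, $\theta(t)$ is within $e^{-N/4}$ of $0$ or $1$. We then call the corresponding neuron *off* or *on*.

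**Step 1: unit jumps.** Put $s_i=(i/(W+1))^2$, and call $[s_i,s_{i+1}]$ row $i$, for $0\le i\le W$. For $0\le m\le M$, define nodes
$$
s_{0,m}=(m/N)^2,\qquad s_{i,m}=s_i+\frac mM(s_{i+1}-s_i)\quad(i\ge1).
$$
Consecutive nodes are at least $16\gamma$ apart, and their square roots differ by at most $2/N$. Let $\tau_{i,m}$ be the midpoint of $[s_{i,m-1},s_{i,m}]$. With $q(s)=\lfloor g(\sqrt s)/h\rfloor$, we have
$$
\Delta_{i,m}:=q(s_{i,m})-q(s_{i,m-1})\in\{-1,0,1\}.
$$
Define
$$
H(s)=q(0)+\sum_{i=0}^W\sum_{m=1}^M\Delta_{i,m}\theta(s-\tau_{i,m}).
$$
On $[s_{i,m-1},s_{i,m}]$, all terms but one are on or off, so $|H(s)-q(s_{i,m-1})|\le2$. Hence
$$
|hH(s)-g(\sqrt s)|\le4h.\tag{6.4}
$$

For $i\ge1$, put $S_i=\sum_m\Delta_{i,m}$ and
$$
R_i(s)=\sum_m\Delta_{i,m}\theta(s-\tau_{i,m})-S_i\theta(s-\tau_{i,1}).
$$
The function $H-\sum_iR_i$ needs only $1+M+W$ neurons in the variable $s$. The coefficients of $R_i$ sum to zero. So, up to saturation errors, $R_i$ vanishes outside $[s_i+4\gamma,\ s_{i+1}-4\gamma]$.

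**Step 2: sharing jumps among rows.** Form a list $\mathcal L$ of triples $(c,m,z)$ as follows.

- For each $1\le m\le M$ and $c=\pm1$, include the $2^k$ points $z$ given by Lemma 5.3(i) for $I=\{i\ge1:\Delta_{i,m}=c\}$.
- For each $i\ge1$, include $(-S_i,1,z_i)$, with $z_i$ from Lemma 5.3(ii).

Then $|\mathcal L|=2^{k+1}M+W$ and $\sum_{\mathcal L}|c|\le2N$. Summing over the triples with $z\in Y_i$ gives
$$
R_i(s)=\sum_{z\in Y_i}c\,\theta(s-\tau_{i,m}),\qquad\sum_{z\in Y_i}c=0.\tag{6.5}
$$
We will spend one neuron on each triple, although its point may lie in many boxes.

**Step 3: moving thresholds.** Let $T=N^5$, and encode a binary word by $\hat y=\sum_jy_jT^{-j}$. Suppose $Y_i$ prescribes the prefixes $\lambda,\lambda'$, of lengths $a,a'$. For $z=(y,y')$, define
$$
\psi_i(z)=T^{2a+1}(\hat y-\hat\lambda)^2+T^{2a'+1}(\hat y'-\hat\lambda')^2.
$$
If $y$ begins with $\lambda$, then $|\hat y-\hat\lambda|\le2T^{-a-1}$. Otherwise $|\hat y-\hat\lambda|\ge T^{-a}/2$. Therefore
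$$
0\le\psi_i\le8/T\ \text{ on }Y_i,\qquad\psi_i\ge T/4\ \text{ off }Y_i.\tag{6.6}
$$

For a triple $(c,m,z)$, put $\beta_2=2$. For $1\le i\le W$, define thresholds and switching points by
$$
\begin{aligned}
\beta_{3i}&=\tau_{i,m}+\psi_i(z),&t_{3i}&=s_i,\\
\beta_{3i+1}&=-1+\psi_i(z),&t_{3i+1}&=s_{i+1}-2\gamma,\\
\beta_{3i+2}&=2+\psi_i(z),&t_{3i+2}&=s_{i+1}-\gamma.
\end{aligned}
$$
The first threshold produces the required jump. The other two switch off all neurons serving row $i$ simultaneously, so that they cancel during the transition. Set
$$
\beta_{m,z}(s)=\beta_2+\sum_{j=3}^{3W+2}(\beta_j-\beta_{j-1})\,\sigma(T(s-t_j)),
\qquad
\Phi(s)=\sum_{\mathcal L}c\,\theta(s-\beta_{m,z}(s)).
$$
We claim that
$$
\Big|\Phi(s)-\sum_iR_i(s)\Big|\le1\qquad(0\le s\le1).\tag{6.7}
$$

The $t_j$ are at least $\gamma$ apart, $|\beta_j|\le T^{2k+2}$, and $6WT^{2k+2}e^{-T\gamma/2}\le1/T$. Hence, up to an error $1/T$, the value $\beta_{m,z}(s)$ has one of two forms. If $|s-t_j|\le\gamma/2$, it is a convex combination of $\beta_{j-1}$ and $\beta_j$, with weights independent of the triple. Otherwise it is the $\beta_j$ of the last switching point passed, or $\beta_2$ if none has been passed.

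We first ignore this error, the saturation errors, and the size of $\psi_i$ on $Y_i$. By (6.6), triples with $z\notin Y_i$ are off in the first three of the following cases.

1. *The threshold is $\beta_{3i}$.* Then $\Phi=R_i$ by (6.5), and the other $R_{i'}$ vanish.
2. *It lies between $\beta_{3i}$ and $\beta_{3i+1}$, with $|s-t_{3i+1}|\le\gamma/2$.* For $z\in Y_i$, the threshold is at most $s_{i+1}-8\gamma\le s-4\gamma$. These neurons are all on, so $\Phi=0$ by (6.5).
3. *It is $\beta_{3i+1}$, $\beta_{3i+2}$, or a combination of them.* All triples with $z\in Y_i$ have the same threshold, so $\Phi=0$ by (6.5).
4. *It is $\beta_2$, or it lies between $\beta_{3i-1}$ and $\beta_{3i}$ with $|s-s_i|\le\gamma/2$.* Since all $\psi_{i'}\ge0$, every threshold is at least $s+4\gamma$. All neurons are off, so $\Phi=0$.

In cases 2–4, $s$ lies in row $0$ or within $3\gamma$ of a row endpoint, so all the $R_{i'}$ vanish as well.

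The ignored changes of thresholds are at most $9/T$. They change $\Phi$ by at most $2N\cdot(N^3/4)\cdot9/T<5/N$. The saturation errors total at most $4Ne^{-N/4}$. This proves (6.7).

By (6.4) and (6.7), the function $h(H-\sum_iR_i+\Phi)$ is within $5h$ of $g(\sqrt s)$.

**Step 4: realization.** For $i\ge1$, $\tau_{i,m}$ is affine in $m$. Expanding the squares in $\psi_i$ therefore gives
$$
\beta_{m,z}(s)=\Gamma_1(s)+m\Gamma_2(s)+\hat y\,\Gamma_3(s)+\hat y^2\Gamma_4(s)+\hat y'\,\Gamma_5(s)+(\hat y')^2\Gamma_6(s).
$$
Each $\Gamma_l$ is a constant plus a linear combination of the $3W$ functions $\sigma(T(s-t_j))$, and it does not depend on $f$. The four hidden layers are as follows.

1. The first computes $Q_\varepsilon(x)\approx s$ with $2d$ neurons.
2. The second computes the $3W$ switching functions and passes $s$ through $\iota_\varepsilon$. It uses $3W+1\le w$ neurons.
3. The third passes $s,\Gamma_1,\dots,\Gamma_6$ through $\iota_\varepsilon$, with seven neurons.
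4. The fourth computes the terms of $\Phi$ and of $H-\sum_iR_i$. Their number is
$$
2^{k+1}M+M+2W+1\le\frac n4+\frac n{512}+\frac{2n+1}3\le n.
$$

With exact squaring and identity gates, all coefficients, intermediate values and Lipschitz constants are at most $T^{O(k)}=\exp(O(\log^2n))$. Using $Q_\varepsilon$ and the $1$-Lipschitz map $\iota_\varepsilon$ instead changes the output by at most $\varepsilon^2\exp(O(\log^2n))$. This is at most $h$ for $\varepsilon=\exp(-C\log^2n)$ with $C=C(d)$ large.

The resulting net has parameters bounded by $\exp(C_0\log^2n)$ and error at most $6h\le C_0(n\log w)^{-\alpha}$. ∎
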